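# Counting Time-Dependent Shortest Paths on Airway Networks with Variable Airspeed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanco et al. compute fastest routes on an airway network under time-dependent wind, for a given constant airspeed. We ask how many different routes become fastest as that airspeed varies. For the two closest known problems, parametric shortest paths and piecewise linear time-dependent shortest paths, the worst case on $n$ nodes is $n^{\Theta(\log n)}$.

We show that the airspeed can produce $n^{\Omega(\log^2 n)}$ fastest routes for a single departure time. This holds for both the exact and the piecewise linear travel time functions. The networks satisfy the FIFO property, and the wind is the same everywhere on the map, has constant speed, and turns slowly between two forecasts.

For piecewise linear FIFO travel time functions with $N$ time intervals and $c$ distinct crosswind magnitudes, we prove the upper bound $n^{O(\log^2 n+\log N+c)}$. The lower bound needs only $N=1$ and $c\le 12$, so for this class the worst case is $n^{\Theta(\log^2 n)}$.

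**Keywords and phrases** time-dependent shortest path problem, parametric shortest path problem, flight trajectory optimization, airspeed

## 1 Introduction

We consider the *Horizontal Flight Planning Problem* (HFPP) of Blanco, Borndörfer, Hoang, Kaier, Schienle, Schlechte, and Schlobach [2]. An aircraft flies at constant altitude and airspeed through an airway network, and the time it needs for a segment depends on the wind at the moment of entry. The airspeed is fixed in [2]. Changing it has two effects: the same wind acts differently on the aircraft, and the aircraft meets a different wind because it reaches each waypoint at another time. How many routes does one need in order to have a fastest one for every airspeed?

Each effect on its own is well understood; see [9] for a survey of parametric problems.

- In the *parametric shortest path problem*, arc costs are linear functions of one parameter. The worst-case number of shortest paths is $n^{\Theta(\log n)}$. The upper bound is due to Gusfield [7]. The lower bound is due to Carstensen [3] and was simplified by Mulmuley and Shah [8]. Gajjar and Radhakrishnan [6] extended the lower bound to planar graphs, and the upper bound to polynomial costs of any fixed degree.
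- In the *time-dependent shortest path problem*, the departure time varies. For FIFO piecewise linear travel times with polynomially many pieces, Foschini, Hershberger, and Suri [5] proved that the earliest arrival function has $n^{\Theta(\log n)}$ pieces in the worst case.

One might expect the same answer when both effects are present. We show that their interaction adds a logarithm to the exponent.

- For the exact and for the piecewise linear travel time functions of [2], we construct FIFO instances with $n^{\Omega(\log^2 n)}$ routes, each of which is the unique fastest route at some airspeed (Theorem 3). The wind is spatially uniform, so the instance is encoded entirely in the geometry of the network. The data are real numbers, and we do not bound their encoding length.
- For piecewise linear FIFO travel time functions, we prove a matching upper bound, provided that the numbers of time intervals and of distinct crosswind magnitudes are bounded (Theorem 4 and Corollary 5).

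The proofs are self-contained but use several earlier ideas. The recursion with shifted copies and quadratic costs in Section 3.1 follows [3, 8]. Restoring an auxiliary register after use resembles the technique of Ben-Or and Cleve [1]. Viewing a time-dependent network at small scale as a parametric one comes from [5], and the upper bound extends Gusfield's doubling argument.

The main new ingredient is a network with $n^{\Omega(\log n)}$ optimal paths in which the parameter occurs on only *five* arcs. Each of these paths acts exactly like one such arc, so the network can be substituted into itself $\log n$ times at polynomial cost.

Section 2 describes the problem. Section 3 proves the lower bound, and Section 4 the upper bound.

## 2 The HFPP with Variable Airspeed

An *airway network* is a simple directed graph whose $n$ nodes are points in the plane. Its arcs are straight segments, which may cross. Every arc $a$ has a *travel time function* (TTF) $T(a,\tau,v)$ that depends on the entering time $\tau$ and the airspeed $v$. The aircraft does not wait at nodes and keeps one airspeed for the whole flight. We assume the *FIFO property*: $\tau+T(a,\tau,v)$ is nondecreasing in $\tau$ for every $a$ and $v$.

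Fix an origin $s$, a destination $t$, a departure time, and an interval $[v_-,v_+]$. The *route number* of the instance is the least size of a set of $s,t$-paths that contains a fastest path for every $v\in[v_-,v_+]$.

### 2.1 Wind-Dependent Travel Time Functions

Forecasts are given at times $t_0<\dots<t_N$. They specify, for every arc, the wind speed $r_a$ and the angle $\psi_a$ between wind and arc. Both are interpolated linearly between forecasts, and we keep them constant outside $[t_0,t_N]$. We assume that $v_->0$ is at least twice the largest wind speed. With $d^G(a)$ the length of $a$, the *exact* TTF of [2] is

$$T(a,\tau,v)=\frac{d^G(a)}{\sqrt{v^2-w_C^2}+w_T},\qquad w_C=r_a(\tau)\sin\psi_a(\tau),\quad w_T=r_a(\tau)\cos\psi_a(\tau).\tag{1}$$

The *piecewise linear* (PWL) TTF interpolates the values of (1) at $t_0,\dots,t_N$ linearly in $\tau$. We write $c$ for the number of distinct nonzero values of $|w_C|$ over all arcs and all times $t_i$.

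### 2.2 Affine Networks

We first work in a simpler model. An *affine network* is a layered acyclic graph with a source and a sink, in which each arc carries a map

$$y\mapsto A_a y+B_a(\lambda).$$

The *slope* $A_a$ is a positive constant, and $B_a$ is a polynomial of degree at most two in the parameter $\lambda$. The map of a path is the composition of its arc maps. A source-sink path is *optimal* for $(y,\lambda)$ if it has the smallest output for the input $y$.

We use two elementary facts.

- Suppose networks are joined in series, and each has a unique optimal path for the input delivered by the optimal paths before it. Then the concatenation of these paths is uniquely optimal, because all maps are strictly increasing.
- Multiplying all $B_a$ by $\zeta>0$ replaces each path map $F(y)$ by $\zeta F(y/\zeta)$. We call this *scaling by* $\zeta$.

## 3 A Lower Bound on the Route Number

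Fix an integer $k\ge1$ and let $m=2^k$. In estimates involving a small parameter, implied constants may depend on everything chosen before that parameter.

### 3.1 Networks of Exact Tangents

For $\alpha\ne0$, let $Y_\alpha(z)=e^{\alpha z}/\alpha$, which is increasing in $z$. For $\alpha>\beta$ of the same sign, define

$$L^\theta_{\alpha,\beta}(y)=Y_\beta(\theta)+e^{(\beta-\alpha)\theta}\big(y-Y_\alpha(\theta)\big),\qquad S_\alpha^\kappa(y)=e^{\alpha\kappa}y.$$

Thus $L^\theta_{\alpha,\beta}$ is the tangent to the curve $(Y_\alpha,Y_\beta)$ at $\theta$. We have

$$L^{\theta+\kappa}_{\alpha,\beta}=S_\beta^{\kappa}\circ L^\theta_{\alpha,\beta}\circ S_\alpha^{-\kappa}.\tag{2}$$

In the coordinate $z$ given by $y=Y_\alpha(z)$, the map $S^\kappa_\alpha$ is $z\mapsto z+\kappa$. If the output of $L^\theta_{\alpha,\beta}$ is written as $Y_\beta(z')$, then $e^{\beta(z'-\theta)}=1+\frac\beta\alpha(e^{\alpha(z-\theta)}-1)$. Hence

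$$z'=z+\frac{\alpha-\beta}{2}(z-\theta)^2+O(|z-\theta|^3).\tag{3}$$

The first lemma packs $m^k$ tangents into a small network. The path maps must be exact, since the recursion in Section 3.2 would magnify any error.

▶ **Lemma 1.** *There are a set $C$ of $m^k$ real numbers and a layered graph with $O(3^kk^2m^4)$ arcs and distinct source-sink paths $P_R$, $R\in C$, with the following property. Let $(\alpha,\beta)\in\{(2,1),(-1,-2)\}$ and $M>0$. For all $\mu\neq0$ sufficiently close to $0$, the arcs can be given affine maps, independent of $\lambda$ and with slopes $1+O(\mu)$, such that for every $R\in C$:*

1. *the map of $P_R$ is exactly $L^{\mu R}_{\alpha,\beta}$;*
2. *$P_R$ is uniquely optimal whenever $|y-Y_\alpha(\mu R)|\le M\mu^2$.*

**Proof.** We define the graph, give it auxiliary additive costs, and then choose affine maps that reproduce these costs to second order in $\mu$.

*The graph.* For $0\le j\le k$, the graph $G_j$ has input and output nodes indexed by

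$$X_j=\{0,\dots,(k-j)m\}\times\{0,\dots,(k-j)m^2\}.$$

In $G_0$, a single arc joins input $x$ to output $x$, for each $x\in X_0$.

For $j\geq 1$, take three copies of $G_{j-1}$. For $x=(x_1,x_2)\in X_j$ and $d\in\{1,\dots,m\}$, put $x^d=x+(d,d^2)\in X_{j-1}$ and add two *connectors*, both named $(x,d)$. One leads from output $x$ of the first copy to input $x^d$ of the second. The other leads from output $x^d$ of the second copy to input $x$ of the third. The inputs of $G_j$ are those of the first copy with index in $X_j$, and its outputs are those of the third copy with index in $X_j$. The graph $G_k$ has one input, one output, and the stated size.

For digits $(d_1,\dots,d_j)$, the *canonical path* from input $x$ uses both connectors $(x,d_j)$ and, within each copy, the canonical path for $(d_1,\dots,d_{j-1})$. In $G_0$ it is the only path from $x$. A canonical path from input $x$ ends at output $x$. We assign to the digits the number $R=\sum_{i\le j}\delta_id_i$, with $\delta_1,\dots,\delta_k>0$ to be chosen.

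*Auxiliary costs.* Given a *shift* $\sigma\in\mathbb R$, we define arc costs on $G_j$ that depend on a variable $z$. In $G_0$, the arc at $x$ costs $(z-\sigma x_1)^2$. In $G_j$, the three copies receive the shifts

$$\tfrac32(\sigma-\delta_j),\qquad 3\delta_j,\qquad \tfrac32(\sigma-\delta_j),$$

and their costs are divided by $3$. For a pair $(x,d)$, put

$$\xi_1=\xi_3=\tfrac32(\sigma-\delta_j)x_1,\qquad \xi_2=3\delta_j(x_1+d),\qquad \xi=\sigma x_1+\delta_jd,$$

so that $\xi_1+\xi_2+\xi_3=3\xi$. Both connectors $(x,d)$ cost

$$Q(x,d)=-\tfrac16\sum_{i=1}^3(\xi_i-\xi)^2.$$

For every real $u$ we then have

$$\tfrac13\sum_{i=1}^3(u-\xi_i)^2+2Q(x,d)=(u-\xi)^2.\tag{4}$$

By induction, the canonical path from $x$ costs $(z-R-\sigma x_1)^2$.

We choose $\delta_1,\dots,\delta_k$ successively so that the following holds.

> $(*)$ For $\sigma=0$, any digits $(d_1,\dots,d_j)$, and $z=\sum_{i\le j}\delta_id_i$, every input-output path of $G_j$ that is not canonical for these digits has positive cost.

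For $j=0$ there is nothing to prove. As $\delta_j\to0$, the cost of a path in $G_j$ tends to the mean cost of its three parts, taken with shift $0$ and $z=\sum_{i<j}\delta_id_i$. By induction, this limit is positive unless all three parts are canonical for $(d_1,\dots,d_{j-1})$. There are finitely many paths and digit vectors, so a small $\delta_j$ settles every path with a noncanonical part.

A remaining path uses connectors $(x,d)$ and $(x',d')$ with $x^d=(x')^{d'}$. Averaging (4) for these two pairs shows that it costs

$$\tfrac12\delta_j^2\big((d_j-d)^2+(d_j-d')^2\big).$$

This is positive unless the path is canonical, which proves $(*)$. Property $(*)$ also shows that different digit vectors have different numbers $R$. These numbers, for $j=k$, form $C$, and $P_R$ is the corresponding canonical path.

*Exact maps.* Let $\alpha>\beta$ have the same sign, let $\sigma\in\mathbb R$, and let $f:X_j\to\mathbb R$ be any function independent of $\mu$. By induction on $j$, we assign maps to the arcs of $G_j$ so that each canonical path from $x$ has the map

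$$L^\theta_{\alpha,\beta},\qquad\theta=\mu(R+\sigma x_1)+\mu^2f(x).\tag{5}$$

For $j=0$ we have $R=0$, and (5) defines the arc maps.

For $j\ge1$, let $w=(\alpha-\beta)/3$ and $\alpha_i=\alpha-iw$. Copy $i$ receives the exponents $(\alpha_{i-1},\alpha_i)$, the shift specified above, and a function $f_i$ chosen as follows. The cost $Q$ is a quadratic form in $(x_1,d)$. It is therefore a linear combination of $x_1^2$, $(x^d_1)^2$, and $d^2=x^d_2-x_2$. Hence there are functions $f_1=f_3$ and $f_2$ on $X_{j-1}$ such that

$$2f_1(x)+f_2(x^d)=3f(x)+\tfrac32(\alpha+\beta)Q(x,d)\quad\text{for all }x\in X_j\text{ and all } d.\tag{6}$$

Give the two connectors $(x,d)$ the maps $S_{\alpha_1}^{\kappa_1}$ and $S_{\alpha_2}^{\kappa_2}$, where

$$\kappa_1=\bar\kappa+\alpha_2\eta,\qquad\kappa_2=\bar\kappa-\alpha_1\eta,\qquad\bar\kappa=\tfrac{3w}2\mu^2Q(x,d).$$

To determine $\eta=\eta(x,d,\mu)$, set

$$\theta_1=\theta_3=\mu\xi_1+\mu^2f_1(x),\qquad\theta_2=\mu\xi_2+\mu^2f_2(x^d),\qquad\theta=\mu\xi+\mu^2f(x).$$

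It suffices to achieve

$$L^{\theta_3}_{\alpha_2,\alpha_3}\circ S^{\kappa_2}_{\alpha_2}\circ L^{\theta_2}_{\alpha_1,\alpha_2}\circ S^{\kappa_1}_{\alpha_1}\circ L^{\theta_1}_{\alpha_0,\alpha_1}=L^\theta_{\alpha,\beta}.\tag{7}$$

Indeed, by (2), this identity persists when $\mu\sum_{i<j}\delta_id_i$ is added to each of $\theta_1,\theta_2,\theta_3,\theta$. That gives (5) for all earlier digits at once.

The logarithms of the slopes of the two sides of (7) are

$$-w(\theta_1+\theta_2+\theta_3)+(\alpha+\beta)\bar\kappa\qquad\text{and}\qquad-3w\theta.$$

By (6), they agree for every $\eta$, so it remains to match one value. Let $E(\mu,\eta)$ be the left output minus the right output for the input $Y_\alpha(\theta)$, both measured in the coordinate $z$. This function is analytic near $(0,0)$. By (3),

$$E(\mu,0)=\tfrac w2\mu^2\sum_i(\xi-\xi_i)^2+2\bar\kappa+O(\mu^3)=O(\mu^3),$$

while $\partial_\eta E(0,0)=\alpha_2-\alpha_1\ne0$. The implicit function theorem gives a solution $\eta=O(\mu^3)$ of $E=0$. This completes the induction.

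*Optimality.* Apply the construction to $G_k$ with $\sigma=0$, $f=0$, and the given exponents, for which $\alpha-\beta=1$. Then (5) is statement 1, and all slopes are $1+O(\mu)$.

An input as in statement 2 has coordinate $z=\mu R+O(\mu^2)$. By (3) and the choice of $\bar\kappa$, each arc changes $z$ by $\mu^2/2$ times its auxiliary cost in $G_k$, evaluated at $R$, plus $O(\mu^3)$. In particular, $z=\mu R+O(\mu^2)$ remains true along every path. Statement 2 now follows from $(*)$ for small $\mu$. ◀

### 3.2 Substituting the Network into Itself

We join four networks from Lemma 1 and five single arcs in series. The single arcs add the following quadratics in a variable $U$:

$$q_1=q_5=U^2+2U+\tfrac12,\qquad q_2=q_4=2U^2-2,\qquad q_3=2U^2-4U+1.$$

The $i$-th network lies between the arcs for $q_i$ and $q_{i+1}$. For $R\in C$, write $\theta=\mu R$ and $\rho=e^\theta$. The four networks are as follows.

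| $i$ | Exponents | Small parameter | Map of $P_R$ | Input selecting $P_R$, up to $O(\mu^2)$ |
|---|---|---|---|---|
| 1 | $(2,1)$ | $\mu$ | $y/\rho+\rho/2$ | $\frac12+\theta$ |
| 2 | $(-1,-2)$ | $\mu$ | $y/\rho+1/(2\rho^2)$ | $-1+\theta$ |
| 3 | $(2,1)$ | $-\mu$ | $\rho y+1/(2\rho)$ | $\frac12-\theta$ |
| 4 | $(-1,-2)$ | $-\mu$ | $\rho y+\rho^2/2$ | $-1-\theta$ |

We call the result the *template*. The path that uses $P_R$ all four times has the map

$$y\mapsto y+(q_1+q_5+1)+\rho(q_2+q_4)+\rho^2(q_3+1)=y+2V_R(U)^2,\tag{8}$$

where

$$V_R(U)=(U+1)+\rho(U-1).$$

The zero of $V_R$ is $U_R=(\rho-1)/(\rho+1)=\theta/2+O(\mu^2)$. Start this path with $y=0$ and $U=U_R$. Up to $O(\mu^2)$, the values after its nine parts are

$$\tfrac12+\theta,\ \ 1+\theta,\ \ -1+\theta,\ \ -\tfrac12+\theta,\ \ \tfrac12-\theta,\ \ 1-\theta,\ \ -1-\theta,\ \ -\tfrac12-\theta,\ \ 0.\tag{9}$$

The implied constant depends only on $C$. So, for small $\mu$, Lemma 1 makes $P_R$ uniquely optimal in each of the four networks.

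Call a quadratic $q(U)=h_2U^2+h_1U+h_0$ *admissible* if $h_2\in\{1,2\}$ and $|h_1|,|h_0|\le5$.

▶ **Lemma 2.** *Let $\mu>0$ be sufficiently small and $j\ge0$. There are nonconstant affine functions $U_{\mathbf R}(\lambda)$, indexed by $\mathbf R\in C^j$, and for every admissible $q$ an affine network $H_j(q)$ with distinct paths $P_{\mathbf R}$, such that:*

1. *$P_{\mathbf R}$ has the map $y\mapsto y+q(U_{\mathbf R}(\lambda))$;*
2. *$P_{\mathbf R}$ is uniquely optimal whenever $|y|\le2$ and $|U_{\mathbf R}(\lambda)|\le1$.*

*The underlying graph depends only on $j$ and $k$ and has $O(5^j3^kk^2m^4)$ arcs. All slopes are $1+O(\mu)$.*

**Proof.** For $j=0$, take $U(\lambda)=\lambda$ and a single arc.

For the induction step, let $\varepsilon>0$ be small and put

$$U_{(\mathbf R,R)}=\varepsilon^{-1}V_R\circ U_{\mathbf R},\qquad\zeta=\frac{h_2}{2\varepsilon^2}.$$

In the template, add $\frac{h_1}{\zeta\varepsilon}(U-1)$ to $q_4$, and add $\frac{h_1}{\zeta\varepsilon}(U+1)+\frac{h_0}{\zeta}$ to $q_5$. These changes are $O(\varepsilon)$, so all five quadratics are admissible. Replace the arc for each $q_i$ by $H_{j-1}(q_i)$, and scale the whole network by $\zeta$. This is $H_j(q)$.

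Let $P_{(\mathbf R,R)}$ use $P_{\mathbf R}$ in the five substituted networks and $P_R$ in the other four. Write $V=V_R(U_{\mathbf R}(\lambda))$. By (8), the map of this path is

$$y\mapsto y+2\zeta V^2+h_1V/\varepsilon+h_0=y+q(V/\varepsilon),$$

which is statement 1.

Suppose that $|y|\le2$ and $|V/\varepsilon|\le1$. In the unscaled network, the input is $y/\zeta=O(\varepsilon^2)$, and $U_{\mathbf R}(\lambda)=U_R+O(\varepsilon)$. The values after the nine parts therefore differ by $O(\varepsilon)$ from those of the run in (9).

For small $\mu$ and then small $\varepsilon$, this has two consequences. First, the five substituted networks receive inputs in $[-2,2]$, and $|U_{\mathbf R}(\lambda)|\le1$, so $P_{\mathbf R}$ is uniquely optimal in each. Second, $P_R$ remains uniquely optimal in the other four networks, since unique optimality is an open condition on the input. This proves statement 2.

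Different indices give different paths. The size bound follows because each step uses five copies of the previous graph and four copies of the graph of Lemma 1. ◀

Take $j=k$ and $q(U)=U^2$. We obtain an affine network $H$ with $O(k^2\,240^k)$ arcs and $m^{k^2}=2^{k^3}$ paths $P_{\mathbf R}$. For the input $y=0$, each $P_{\mathbf R}$ is uniquely optimal at the zero of $U_{\mathbf R}$.

### 3.3 Realization in a Uniform Wind

▶ **Theorem 3.** *Consider either the exact or the PWL travel time functions. For every sufficiently large $k$, there is an acyclic airway network with at most $2^{8k}$ nodes and route number at least $2^{k^3}$, for departure time $0$ and airspeeds in $[\frac12,2]$.*

*The only forecast times are $0$ and $1$. The wind is the same at all points, has speed $\frac14$, and turns at a constant rate. All arcs have one of six directions, and the FIFO property holds.*

**Proof.** We replace each arc of $H$ by six segments. Their lengths control the displacement, the slope $A_a$, and the three coefficients of $B_a$.

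*The directions.* Put $r=\frac14$, $W=\sqrt{v^2-r^2\sin^2\psi}$, and

$$g(v,\psi)=\frac1{W+r\cos\psi}=\frac{W-r\cos\psi}{v^2-r^2}.$$

At $v=1$, the six functions $\cos\psi,\ \sin\psi,\ g_\psi,\ g,\ g_v,\ g_{vv}$ of $\psi$ span the same space as

$$\cos\psi,\quad\sin\psi,\quad\frac{\sin\psi\cos\psi}{W},\quad W,\quad W^{-1},\quad W^{-3}.$$

These are linearly independent. The symmetries $\psi\mapsto-\psi$ and $\psi\mapsto\psi+\pi$ separate the first three from each other and from the rest, and the last three are distinct powers of a nonconstant function. By analyticity, they are also independent on $(0,1)$. Fix $\phi_1,\dots,\phi_6\in(0,1)$ at which their matrix of values is invertible.

*Chains.* Let the wind have direction $-\nu\tau$ at time $\tau\in[0,1]$. A segment of length $p$ and direction $\phi$ has the exact and PWL travel times

$$p\,g(v,\phi+\nu\tau)\qquad\text{and}\qquad p\big((1-\tau)g(v,\phi)+\tau g(v,\phi+\nu)\big).$$

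Both expressions are analytic, and both equal

$$p\big(g(v,\phi)+\nu\tau\,g_\psi(v,\phi)\big)+O(\nu^2).\tag{10}$$

A *chain* consists of six consecutive segments with directions $\phi_1,\dots,\phi_6$ and lengths $\mathbf p\in\mathbb R^6_{>0}$. Let $D(\mathbf p)\in\mathbb R^2$ be its displacement and $F_{\mathbf p}(\tau,v)$ its arrival time function.

Let $\Lambda$ be the number of layers of $H$, and let all entries of $\mathbf p^0$ be $1/(100\Lambda)$. We only use lengths close to $\mathbf p^0$. Ground speeds are at least $\frac14$, so all flights end before time $1$. Define reference times by $\tau_0(v)=0$ and $\tau_{\ell+1}(v)=F_{\mathbf p^0}(\tau_\ell(v),v)$. A chain leaving layer $\ell$ at airspeed $1+u$ turns a delay $z$ into the delay

$$\Gamma_{\ell,\mathbf p}(z,u)=F_{\mathbf p}\big(\tau_\ell(1+u)+z,\,1+u\big)-\tau_{\ell+1}(1+u).$$

Consider the map

$$J_\ell(\mathbf p)=\big(D(\mathbf p),\ \Gamma_z,\ \Gamma,\ \Gamma_u,\ \tfrac12\Gamma_{uu}\big)\in\mathbb R^6,$$

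where $\Gamma=\Gamma_{\ell,\mathbf p}$ and its derivatives are evaluated at $(0,0)$. In the Jacobian of $J_\ell$ at $\mathbf p^0$, divide the row of $\Gamma_z$ by $\nu$. By (10), as $\nu\to0$, the $i$-th column tends to

$$\big(\cos\phi_i,\ \sin\phi_i,\ g_\psi,\ g,\ g_v,\ \tfrac12g_{vv}\big),\quad\text{evaluated at }(1,\phi_i).$$

The limit matrix is invertible. Fix $\nu>0$ so small that all these Jacobians are invertible and the FIFO property holds for all lengths near $\mathbf p^0$.

Define positive numbers $\gamma_\ell$ by $\gamma_0=1$ and $\gamma_{\ell+1}=\gamma_\ell\,\partial_z\Gamma_{\ell,\mathbf p^0}(0,0)$. Then $J_\ell$ has a local inverse on a neighborhood of

$$J_\ell(\mathbf p^0)=\big(D(\mathbf p^0),\ \gamma_{\ell+1}/\gamma_\ell,\ 0,\ 0,\ 0\big).$$

These neighborhoods do not depend on $\mu$, because the graph of $H$ does not.

*The network.* Place the nodes of layer $\ell$ of $H$ at distinct points near $\ell D(\mathbf p^0)$. Consider an arc $a$ leaving layer $\ell$, with displacement $D_a$ and $B_a=b_0+b_1\lambda+b_2\lambda^2$. Replace it by the chain whose lengths solve

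$$J_\ell(\mathbf p)=\Big(D_a,\ \frac{\gamma_{\ell+1}}{\gamma_\ell}A_a,\ \omega^2\gamma_{\ell+1}b_0,\ \omega\gamma_{\ell+1}b_1,\ \gamma_{\ell+1}b_2\Big).$$

To make this solvable, first choose $\mu$ so that all $A_a$ are close enough to $1$. Then scale $H$ so that all $b_2$ are small enough, which does not change the optimal paths for $y=0$. Solutions now exist for all small $\omega>0$.

Taylor's formula gives, uniformly for bounded $y$ and $\lambda$,

$$\Gamma_{\ell,\mathbf p}(\omega^2\gamma_\ell\,y,\ \omega\lambda)=\omega^2\gamma_{\ell+1}\big(A_ay+B_a(\lambda)+O(\omega)\big).$$

Thus, at airspeed $1+\omega\lambda$, the delay of each route at the destination, divided by a common positive factor, converges to the output of the corresponding path of $H$ as $\omega\to0$. Only finitely many strict inequalities have to be preserved. For small $\omega$, each of the $2^{k^3}$ routes $P_{\mathbf R}$ is therefore uniquely fastest at some airspeed close to $1$.

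If interior nodes of chains coincide, an arbitrarily small change of lengths that keeps the displacements separates them and preserves the inequalities. The network has $O(k^2\,240^k)$ nodes, which is at most $2^{8k}$ for large $k$. ◀

Replacing the network of Lemma 1 by $m$ parallel arcs with maps $L^{\mu d}_{\alpha,\beta}$, $d=1,\dots,m$, gives a simpler variant. By (3), it has properties 1 and 2 with $C=\{1,\dots,m\}$. The rest of the proof then yields a *series-parallel* network with $O(10^k)$ nodes and route number at least $2^{k^2}=n^{\Omega(\log n)}$. In contrast, the linear parametric problem has only $O(n)$ shortest paths on series-parallel graphs [4].

## 4 An Upper Bound in the Piecewise Linear Case

▶ **Theorem 4.** *Consider an instance with $n\ge2$ nodes and PWL travel time functions that satisfy the FIFO property for all $v\in[v_-,v_+]$. There is a set of $n^{O(\log^2n+\log N+c)}$ routes that contains a fastest route for every such airspeed and every departure time.*

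**Proof.** We double the permitted number of arcs $\lceil\log_2n\rceil$ times, and subdivide the airspeed interval at each step.

*Zeros.* Let $w_1,\dots,w_c$ be the distinct nonzero crosswind magnitudes and $s_i=\sqrt{v^2-w_i^2}$. Say that a function of $v$ has *degree* $D$ if it is a quotient of polynomials of degree at most $D$ in $v,s_1,\dots,s_c$.

Such a function either vanishes identically or has at most $2^cD$ zeros. To see this, multiply the $2^c$ versions of its numerator obtained by changing the signs of the $s_i$. The product is a polynomial in $v$ of degree at most $2^cD$. The branch points $w_i$ are distinct, so every factor is an analytic continuation of the original numerator. Hence the product is nonzero if the numerator is.

*Descriptions.* For nodes $x,y$, let $F^j_{xy}(\tau,v)$ be the earliest arrival time over all $x,y$-walks with at most $2^j$ arcs. The empty walk is allowed, and pairs without a walk are omitted. By the FIFO property, these functions are nondecreasing in $\tau$, and

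$$F^{j+1}_{xy}(\tau,v)=\min_z F^j_{zy}\big(F^j_{xz}(\tau,v),v\big).\tag{11}$$

A *label* is a walk together with one linear piece of the TTF of each of its arcs. It defines an affine function of $\tau$, whose coefficients have degree $O(2^j)$ if the walk has at most $2^j$ arcs.

A *description* of $F^j_{xy}$ over an interval $I$ of airspeeds is a sequence of labels separated by breakpoints $b_1(v)\le b_2(v)\le\cdots$. For every $v\in I$ and every $\tau$ in the closed time interval belonging to a label, that label's walk must use the specified pieces and attain $F^j_{xy}(\tau,v)$. The first and last time intervals are unbounded.

We construct partitions of $[v_-,v_+]$ into *cells*, which are intervals or points. On each cell of the $j$-th partition, every $F^j_{xy}$ will have a description with at most

$$K_j=(N+2)(2n^2)^j$$

labels, and with continuous breakpoints of degree $O(2^j)$. For $j=0$, one cell suffices.

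*Refinement.* Fix a cell of the $j$-th partition. From the breakpoints $b$ and the labels $\pi,\pi_1,\dots,\pi_4$ in its descriptions, form all *tests*

$$\tau-b,\qquad\pi(\tau)-b,\qquad\pi_2(\pi_1(\tau))-\pi_4(\pi_3(\tau)).$$

There are $O((n^2K_j)^4)$ of them. Their signs at $(\tau,v)$ determine which labels apply in (11) and which concatenations attain the minimum.

Write the tests as $f_i(v)\tau+g_i(v)$. Cut the cell at the zeros of those functions $f_i$, $g_i$, and $f_ig_l-f_lg_i$ that do not vanish identically. This gives $2^c(nK_j)^{O(1)}$ new cells. On each of them, the order of the roots of the tests is fixed, and so is the sequence of sign vectors along the $\tau$-axis. Consequently, a description by concatenated labels that is obtained from (11) at one airspeed, with roots of tests as breakpoints, is valid on the whole new cell.

It remains to find a short description at one airspeed. For each $z$, cut the time axis at the breakpoints of $F^j_{xz}$. Also cut it, for each breakpoint $b$ of $F^j_{zy}$, at the right endpoint of $\{\tau:F^j_{xz}(\tau,v)\le b\}$, if there is one. By monotonicity, this is at most one cut per breakpoint, and it is a root of a nonconstant test.

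We obtain at most $2nK_j$ intervals, on each of which (11) is a minimum of at most $n$ lines. Such a minimum has at most $n$ pieces, again separated by roots of tests. Hence $2n^2K_j=K_{j+1}$ labels suffice. Each new breakpoint involves at most one old breakpoint, so the degree bound grows by $O(2^j)$. This completes the induction.

*Counting.* For $j=\lceil\log_2n\rceil$, the function $F^j_{st}$ is the earliest arrival function. The number of cells times the number of labels per cell is at most

$$K_j\prod_{i<j}2^c(nK_i)^{O(1)}=n^{O(\log^2n+\log N+c)}.$$

By the FIFO property, deleting the cycles from a walk does not delay its arrival. Doing so for each label gives the required routes. ◀

The PWL instances of Theorem 3 have six directions and two forecast times, so $c\le12$. The main result follows.

▶ **Corollary 5.** *Fix $N_0\ge1$ and $c_0\ge12$. Among FIFO instances with PWL travel time functions, at most $n$ nodes, $N\le N_0$, and $c\le c_0$, the largest route number is $n^{\Theta(\log^2n)}$.*

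## 5 Conclusion

In the worst case, the fastest route changes much more often with the airspeed than the classical parametric and time-dependent bounds suggest. For PWL travel times with boundedly many forecasts and crosswind magnitudes, the route number is $n^{\Theta(\log^2n)}$. A uniform, slowly turning wind attains this bound.

The change of wind over time is essential. In a steady wind, a single walk attains each $F^j_{xy}$ for all departure times, and the proof of Theorem 4 reduces to Gusfield's bound $n^{O(\log n)}$ for bounded $c$.

Our networks are worst-case constructions whose routes differ by very small amounts of time, and we make no claim about the route number of the real airway network. For the exact travel time functions we have proved only the lower bound. We leave open whether a matching upper bound holds there, and whether the dependence on $c$ can be removed from Theorem 4.
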